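# Never Worse Than the Expert: Harmless Handover in Contextual Bandits with Human Oversight

Claude

*Autonomous unpublished manuscript*

**Keywords:** Safe exploration, human-in-the-loop contextual bandit, stochastic dominance

## Summary

When an algorithm takes over from a human, it must experiment on the people it serves. We ask whether it can do so without leaving any of them worse off than the human would have. For linear contextual bandits with a Boltzmann-rational expert it can, with zero tolerance. We determine the price in regret and the expert feedback required.

## Contribution(s)

1. We give a polynomial-time algorithm whose action stochastically dominates the expert's in every round. For bounded rationality and features of polynomial precision, it makes $\tilde O(Kd)$ queries and has regret $\tilde O(\sqrt{KdT})$.
   **Context:** Earlier per-round guarantees concede a tolerance or rely on a Bayesian prior.
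2. We prove that this regret is optimal up to logarithms, even with unlimited queries. For fixed $K$, so is the number of queries.
   **Context:** The unconstrained rate is $\tilde O(\sqrt{dT})$.
3. If the outcome of the expert's action is hidden, every round must be queried on generic contexts. On a finite context set, one query per context suffices.
   **Context:** The MixUCB paper states the same bounds whether or not this outcome is observed.

## Abstract

Call a learner harmless if, in every round and for every $\Delta$, it is no more likely than the human expert to take an action that is more than $\Delta$ from optimal. We show that the minimax regret of harmless linear contextual bandits is $\tilde\Theta(\sqrt{KdT})$, for bounded rationality and feature precision. Polylogarithmically many queries in $T$ attain it when the expert's rewards are observed. When only the expert's actions are observed, the number of queries needed ranges from one, for a repeated context, to all $T$, for generic contexts.

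## 1 Introduction

MixUCB (Anonymous) is a contextual bandit algorithm that hands uncertain decisions to a Boltzmann-rational expert. Its safety guarantee compares each autonomous action with the best action, up to a threshold $\Delta$. For a patient, however, the alternative to the algorithm is the doctor. When all treatments lie within $\Delta$ of each other, the threshold promises nothing, while the doctor still leans toward the better ones. The MixUCB experiments also report unsteady performance just after querying stops.

This suggests a question. *Can a learner take over from the expert, and go on to learn the best actions, without being worse than the expert in any round?*

The difficulty lies at ties. If all actions have the same mean, the expert chooses uniformly. If the tie is broken by an arbitrarily small amount, the expert tilts in the right direction. The learner must tilt at least as far, for gaps much too small to detect. A confidence set that fails with tiny probability can already destroy this property.

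Our algorithm therefore uses only updates that improve the action distribution exactly, in expectation. Concentration serves only to measure how large the improvement is. Our lower bounds also come from ties.

## 2 Related Work

**Querying experts.** We use the protocol and feedback types of MixUCB, but none of its theorems. Sekhari et al. (2023) bound regret and queries for selective sampling from noisy experts. Neither work compares the learner with the expert round by round.

**Conservative bandits.** Wu et al. (2016) and Kazerouni et al. (2017) keep cumulative reward above a fraction $1-\varepsilon$ of a baseline's. The closest results to ours are those of Khezeli & Bitar (2020) and Moradipari et al. (2020), who do this in every round on convex action sets. Their guarantees hold with high probability, but they explore by spending the tolerance, and their bounds diverge as $\varepsilon\to0$. Our guarantee averages over the history and has $\varepsilon=0$. Bahar et al. (2020) obtain individual rationality without tolerance, on average over a known prior.

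**Improving updates.** It is classical that replicator updates raise expected payoff in every environment (Cross, 1973; Börgers et al., 2004). Freeman et al. (2020) and Zimmert & Marinov (2024) prove regret bounds for such linear updates without contexts. We separate data into levels as in Auer (2002) and Chu et al. (2011).

**Exact sampling and testing.** Dughmi et al. (2017) sample exactly from a Boltzmann distribution when rewards can be drawn on demand. Our contexts may never recur. The proof of Theorem 3 adapts the completeness argument for unbiased tests (Lehmann & Romano, 2005). The walk in Theorem 4 is a randomized form of win-stay, lose-shift (Robbins, 1952).

## 3 Problem Formulation

### 3.1 Contextual Bandit

The contexts $x_1,\dots,x_T$, with $T\ge2$, are arbitrary, fixed in advance, and revealed one at a time. There are $K\ge2$ actions with features $\phi(x,a)\in\mathbb R^d$. Rewards are independent, lie in $[0,1]$, and have means $f^*(x,a)=\theta^\top\phi(x,a)$. When the round is clear we write $f_a=f^*(x_t,a)$ and let $a^*$ be a best action. The regret is
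$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$

### 3.2 Expert Feedback

In each round the learner either acts and observes its reward ($Z_t=0$), or queries ($Z_t=1$). On a query, the expert plays an action drawn from
$$p_\alpha(a)\propto\exp(\alpha f_a).$$
*Type-I* feedback reveals this action. *Type-II* feedback also reveals its reward. The learner knows only a bound $A\ge\alpha\ge0$. We write $Q=\sum_tZ_t$.

### 3.3 Harmlessness

An *upper set* is a set $U=\{a:f_a\ge v\}$. For distributions on actions, write $\pi\succeq\pi'$ if $\pi(U)\ge\pi'(U)$ for all upper sets $U$.

**Definition 1.** A learner is *harmless* if $\mathrm{Law}(a_t)\succeq p_\alpha$ in every round $t$ of every instance.

Thus every increasing function of the mean reward has at least the expectation it has under the expert. The law averages over the history and the learner's coins, but not over rounds, contexts or $\theta$. The reason for averaging over the history is that any fixed action distribution loses to the expert on one side of a tie, and the data cannot tell the sides apart.

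## 4 A Framework for Harmless Handover

Our algorithm, Relay, stores feature–reward pairs in pools $\mathcal P_0,\dots,\mathcal P_J$. A pool *knows* an action if it holds enough data about the action's current feature vector. A *sweep* uses a pool to tilt a distribution toward better actions. Both are defined below.

**Algorithm 1: Relay (Type-II feedback).** In each round:

1. If $\mathcal P_0$ does not know every action, query. If it does not know the expert's action, add the observation to $\mathcal P_0$. End the round.
2. Let $\pi$ be the result of sweeping the uniform distribution with $\mathcal P_0$.
3. For $\ell=1,\dots,J$, draw $a\sim\pi$.
   - If $\mathcal P_\ell$ does not know $a$, play $a$, add the observation to $\mathcal P_\ell$, and end the round.
   - Otherwise, condition $\pi$ on the actions that $\mathcal P_\ell$ knows, and sweep it with $\mathcal P_\ell$.
4. Play $a\sim\pi$. We call this level $J+1$.

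### 4.1 Constructing Pools and Sweeps

Set
$$J=\lceil\log_2T\rceil,\qquad m=2A+2\log(4(K+d)T),\qquad \delta=2(K+d)e^{-m}.$$
Then $J\le m$ and $\delta\le e^{-2A}/(8T^2)$. Level $\ell$ has a tilt $\gamma_\ell$, an accuracy $\kappa_\ell$ and a threshold $L_\ell=\lceil(36m\gamma_\ell/\kappa_\ell)^2\rceil$, where
$$(\gamma_0,\kappa_0)=(A+1,\;e^{-2A}/5),\qquad(\gamma_\ell,\kappa_\ell)=(2^\ell,\;1/m)\quad(\ell\ge1).$$
We drop the index when discussing one level.

**Pools.** Vectors $(v_s)_{s\in S}$ *$L$-cover* $v$ if $v=\sum_sw_sv_s$ for some weights with $\sum_sw_s^2\le1/L$. Equivalently, $v$ lies in the range of $V_S=\sum_sv_sv_s^\top$ and $v^\top V_S^\dagger v\le1/L$.

The *core* of a pool is its largest subset that $L$-covers each of its own members. It is found by *peeling*: repeatedly delete an element that the current set does not $L$-cover. The pool *knows* $a$ if its core $L$-covers $\phi(x_t,a)$.

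**Sweeps.** Let the pool be $\{(v_s,r_s)\}$, of size $N$, and let $n=\lceil N/2\rceil$. Start with a working copy $S$ of the pool and repeat the following step $n$ times.

If $S$ fails to $(L/4)$-cover some $\phi(x_t,a)$ with $\pi(a)>0$, halt and return $\pi$. Otherwise, let $w^a$ be the minimum-norm weights for each such $a$. Draw $s$ uniformly from $S$ and set
$$g_a=\frac{\gamma|S|}{n}w^a_sr_s,\qquad \bar g=\sum_b\pi(b)g_b,\qquad \pi(a)\leftarrow\pi(a)(1+g_a-\bar g).\tag{1}$$
Then remove $s$ from $S$.

Using one observation per step keeps the increments both unbiased and small, so nothing needs clipping. Peeling and sweeping take polynomially many least-squares computations.

### 4.2 Theoretical Results

All proofs are in Section 7. Let $D$ be the greatest length of a list of vectors from $\{\phi(x_t,a)\}_{t,a}$ in which no vector is 1-covered by its predecessors. This is an unregularized eluder dimension. We assume $D\ge1$. The algorithm does not need to know it.

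**Lemma 1 (Dimension).** *$D$ is at most the number of distinct feature vectors. Suppose the features have norm at most $R$, and that for every $r$, any $r$ linearly independent features span a parallelepiped of volume at least $\eta^r$. Then $D=O(d\log(2R/\eta))$. The volume condition holds if all features lie in $\eta\mathbb Z^d$.*

**Lemma 2 (Pool size).** *Always $|\mathcal P_\ell|\le2L_\ell D$, and no feature vector enters $\mathcal P_\ell$ more than $L_\ell$ times.*

In the next two lemmas the pool's features are fixed, and its rewards are independent with means $\theta^\top v_s$.

**Lemma 3 (Sweeps).** *Suppose the pool knows every action with $\pi_0(a)>0$. Sweeping $\pi_0$ returns a distribution $\pi$ with the same support and $\mathbb E\pi\succeq\pi_0$. With probability at least $1-\delta$ the sweep is* accurate*: it does not halt early, and after each step $i$,*
$$\pi_i(a)\propto\pi_0(a)\exp(i\gamma f_a/n+\xi_{i,a}),\qquad|\xi_{i,a}|\le\kappa/2.\tag{2}$$

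An empty pool knows only actions with $f_a=0$, and we count its sweep as accurate.

**Lemma 4 (Overtaking the expert).** *If $\mathcal P_0$ knows every action, its sweep of the uniform distribution satisfies $\mathbb E\pi\succeq p_\alpha$ for all $\alpha\in[0,A]$.*

**Theorem 1 (Harmless handover).** *With Type-II feedback, Relay is harmless, and*
$$\mathbb EQ=O\big((A+1)^2e^{5A}m^2KD\big),\qquad \mathrm{Reg}(T)\le\mathbb EQ+O\big(m^3\sqrt{KDT}\big).$$

Our lower bounds use Bernoulli rewards and the family
$$\phi(x,1)=(1,x),\quad\phi(x,a)=(1,0)\ \ (a\ge2),\quad\theta=(\tfrac12,\vartheta),\quad\|x\|\le1,\ \|\vartheta\|\le\tfrac14.\tag{3}$$
Call a learner *weakly harmless* if, for every $\vartheta$ and in every round, its expected reward is at least the expert's. It may know $\alpha$ and the whole context sequence.

**Theorem 2 (Lower bounds).** *Let $d\ge2$, with either feedback type.*

*(a) For $T\ge Kd^2$, there are contexts with $D\le d$ on which every weakly harmless learner has, for some $\vartheta$,*
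$$\mathrm{Reg}(T)=\Omega\big(\sqrt{KdT}/(1+\alpha)\big).$$

*(b) Let $\alpha>0$, $\lambda=\lceil1+4K(\alpha+2)/\alpha\rceil$, $n\ge1$ and $T\ge(d-1)n$. There are contexts with features in $\lambda^{-n}\mathbb Z^d$ on which every weakly harmless learner has, at $\vartheta=0$,*
$$\mathbb EQ\ge(d-1)n/2\ge(D-1)/2.$$

Without the constraint, regret $\tilde O(\sqrt{dT})$ is attainable (Chu et al., 2011). Harmlessness therefore costs a factor $\sqrt K$, up to logarithms. Part (b) shows that the dependence on feature precision is necessary: for fixed $K$ and $\alpha$, precision $\eta$ forces $\Omega(d\log(1/\eta))$ queries.

## 5 When the Expert's Outcome Is Hidden

**Theorem 3 (No handover).** *Let $\alpha>0$ and $d=3$ in (3). For almost every sequence of contexts on the unit circle, every weakly harmless learner with Type-I feedback has $Q=T$ almost surely. A uniformly random such sequence has $D=O(\log T)$ with probability at least $1-1/T$.*

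On these sequences, for fixed $K$ and $A$, revealing the expert's rewards reduces the number of queries from $T$ to $O(\log^3T)$.

Recurring contexts behave very differently. One expert action can seed a random walk that explores every action while its marginal law keeps dominating the expert's. Section 8 gives the algorithm.

**Theorem 4 (One query per context).** *Let the context set $\mathcal X$ be finite, with arbitrary mean rewards. With Type-I feedback, Algorithm 2 is harmless and queries only at the first occurrence of each context. With $m=2A+2\log(8KT)$,*
$$\mathrm{Reg}(T)=O\big(m^3\sqrt{|\mathcal X|KT}+(A+1)^2e^Am|\mathcal X|K\big).$$

In particular, for a $K$-armed bandit, a single demonstration yields harmlessness and the unconstrained regret rate up to logarithms. The exponential start-up cost cannot be removed.

**Proposition 1.** *Let $K=2$, $|\mathcal X|=1$ and $\alpha\ge2$. Every harmless learner that makes at most one query has worst-case regret $\Omega(\min\{T,e^\alpha\}/\alpha)$.*

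## 6 Conclusion

A learner can replace a Boltzmann-rational expert without making any round worse. For linear rewards the price is a factor $\sqrt K$ in regret, and on generic contexts the learner must see the expert's outcomes.

We do not know whether the factor $K$ in the query bound is necessary, and we have not optimized the exponent $5A$. Our guarantees need contexts that do not react to the history. Theorem 3 uses zero tolerance in an essential way.

## References

- Anonymous. MixUCB: Enhancing safe exploration in contextual bandits with human oversight. Manuscript.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- G. Bahar, O. Ben-Porat, K. Leyton-Brown, M. Tennenholtz. Fiduciary bandits. *ICML*, 2020.
- T. Börgers, A. Morales, R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
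- J. Cross. A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 1973.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- R. Freeman, D. Pennock, C. Podimata, J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.
- K. Khezeli, E. Bitar. Safe linear stochastic bandits. *AAAI*, 2020.
- E. Lehmann, J. Romano. *Testing Statistical Hypotheses*. Springer, 2005.
- A. Moradipari, C. Thrampoulidis, M. Alizadeh. Stage-wise conservative linear bandits. *NeurIPS*, 2020.
- H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.
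- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. *NeurIPS*, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
- J. Zimmert, T. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

# Supplementary Materials

## 7 Main Proofs

We use two standard inequalities.

- **Freedman (1975).** A martingale starting at 0, with increments bounded by $b$ and total conditional variance at most $v$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$.
- **Matrix Chernoff (Tropp, 2012).** Let $X_s$ be independent positive semidefinite matrices of dimension at most $d$, with $\|X_s\|\le b$ and $\sum_s\mathbb EX_s=\mu I$. Then $\mathbb P(\lambda_{\min}(\sum_sX_s)\le\mu/2)\le d\,e^{-\mu/(8b)}$.

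**Proof of Lemma 1.** A repeated vector is 1-covered, which gives the first claim.

Take a list of length $D$ as in the definition, of rank $r\le d$. Track the product of the nonzero eigenvalues of $V=\sum vv^\top$ as the list grows. A vector inside the current span multiplies this product by $1+v^\top V^\dagger v>2$. A vector outside the span multiplies it by its squared distance to the span, and these $r$ factors multiply to a squared volume. By the AM–GM inequality,
$$2^{D-r}\eta^{2r}\le(DR^2/r)^r.$$
Hence $D/r=O(\log(2R/\eta))$. In $\eta\mathbb Z^d$, the squared volume is $\eta^{2r}$ times a positive integer. ∎

**Proof of Lemma 2.** Any $L$ copies of a vector $L$-cover it. They therefore lie in the core, which gives the second claim.

Call a list *fresh* if no member is $L$-covered by its predecessors. A fresh list has length at most $LD$. To see this, place each member in the first of $L$ buckets that does not yet 1-cover it. Such a bucket exists, since averaging $L$ disjoint 1-covers gives an $L$-cover. Each bucket receives at most $D$ members.

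It remains to arrange half of the pool into a fresh list. Let $P_i$ be the pool after its $i$th element $v_i$ arrives, and let $C_i$ be its core. The cores are nested. If $P_i\setminus C_i$ is listed in reverse peeling order, no element is $L$-covered by $C_i$ together with its predecessors.

Process the blocks $B_i=C_i\setminus C_{i-1}$ in order.

- If $B_i=\{v_i\}$, list $v_i$. It was added because $C_{i-1}$ did not $L$-cover it.
- Otherwise, list $B_i\setminus\{v_i\}$ in the reverse peeling order of $P_{i-1}$.

In both cases we list at least half of $B_i$, and all earlier blocks lie in $C_{i-1}$. Finally, append the elements outside the last core in reverse peeling order. The resulting list is fresh. ∎

**Proof of Lemma 3.** Put $\sigma=2\gamma/\sqrt L\le\kappa/(18m)$. The rewards remaining in $S$ are independent of the earlier steps. Given those steps, $|S|\le2n$ and $\|w^a\|^2\le4/L$ yield
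$$\mathbb Eg_a=\gamma f_a/n,\qquad|g_a|\le2\sigma,\qquad\mathbb Eg_a^2\le2\sigma^2/n.\tag{4}$$
By convexity, $\bar g$ obeys the last two bounds as well. Since $|g_a-\bar g|\le1/2$, update (1) preserves positivity and total mass.

*Improvement.* For an upper set $U$, the conditional expected increase of $\pi(U)$ in one step is
$$\frac\gamma n\sum_{a\in U,\,b\notin U}\pi(a)\pi(b)(f_a-f_b)\ge0.\tag{5}$$
Halting is decided before the draw, so $\mathbb E\pi\succeq\pi_0$.

*Halting.* Realize the draws by a uniformly random ordering of the pool. Then $S$ always contains the set $S'$ of the last $\lfloor N/2\rfloor$ elements. Let $C$ be the core, and call a set $H$ *bad* if $V_{H\cap C}-V_C/4$ is not positive semidefinite. The sweep can halt only if $S'$ is bad.

Let $H$ contain each element independently with probability $1/2$. Apply matrix Chernoff on the range of $V_C$, after normalizing $V_C$ to the identity, with $\mu=1/2$ and $b=1/L$. This gives $\mathbb P(H\text{ bad})\le de^{-L/16}\le de^{-m}$. Subsets of bad sets are bad, and $|H|\le\lfloor N/2\rfloor$ with probability at least $1/2$. Hence $\mathbb P(S'\text{ bad})\le2de^{-m}$.

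*Tracking.* Let $z_a=\bar g+\log(1+g_a-\bar g)$, with $z_a=0$ after halting. Then $\pi_i(a)\propto\pi_0(a)\exp(\sum z_a)$, where the sum runs over the first $i$ steps. We have
$$|z_a-g_a|\le(g_a-\bar g)^2\le|g_a-\bar g|/2.$$
By (4), each executed step satisfies
$$|z_a|\le4\sigma,\qquad\mathbb Ez_a^2\le8\sigma^2/n,\qquad|\mathbb Ez_a-\gamma f_a/n|\le8\sigma^2/n.$$
Apply Freedman's inequality with $b=8\sigma$, $v=8\sigma^2$ and $x=8m\sigma$. Except with probability $2Ke^{-m}$, for all actions and all executed steps,
$$\Big|\sum z_a-i\gamma f_a/n\Big|\le8m\sigma+8\sigma^2\le\kappa/2.$$
The two failure probabilities sum to $\delta$. ∎

**Proof of Lemma 4.** Fix a nonempty proper upper set $U$; if none exists, there is nothing to prove. Let
$$G(\beta)=\frac{d}{d\beta}p_\beta(U)=\sum_{a\in U,\,b\notin U}p_\beta(a)p_\beta(b)(f_a-f_b)>0.$$
Then $p_A\succeq p_\alpha$, so it suffices to show $\mathbb E\pi(U)-|U|/K\ge\int_0^AG$.

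Each summand of $G$ has logarithmic derivative at most $2\max_af_a\le2$ in absolute value, and hence so does $G$. The first step of the sweep is always executed, so (4) gives $(\gamma/n)\max_af_a\le2\sigma$. Over an interval of length $\gamma/n$, therefore, $G$ changes by a factor of at most $e^{4\sigma}\le e^\kappa$.

On an accurate sweep, $\pi_i(a)\ge e^{-\kappa}p_{i\gamma/n}(a)$. On every other sweep, the drift (5) is still nonnegative. Summing the drifts gives
$$\mathbb E\pi(U)-\frac{|U|}K\ge(1-\delta)e^{-2\kappa}\sum_{i=0}^{n-1}\frac\gamma nG\Big(\frac{i\gamma}n\Big)\ge(1-\delta-3\kappa)\int_0^{A+1}G.\tag{6}$$
The loss in (6) is multiplicative, which is why the bound survives at arbitrarily small gaps.

The bound on the logarithmic derivative also gives
$$\int_0^AG\le G(A)\frac{e^{2A}-1}2,\qquad\int_A^{A+1}G\ge G(A)\frac{1-e^{-2}}2.$$
So $[A,A+1]$ carries at least a fraction $(1-e^{-2})e^{-2A}$ of $\int_0^{A+1}G$. This exceeds $\delta+3\kappa\le0.8e^{-2A}$, and the right side of (6) is at least $\int_0^AG$. ∎

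**Proof of Theorem 1.**

*Independence.* Draw in advance an expert action for every round. Also draw an independent table of rewards for each level $0,\dots,J+1$. A round that ends at level $\ell$ takes its reward from table $\ell$, and queried rounds use table 0. This does not change the law of the process.

Fix $t$. Let $\mathcal H_\ell$ be generated by the expert's draws and the learner's coins before round $t$, the tables below level $\ell$, and the coins of round $t$ below level $\ell$.

Whether an observation enters $\mathcal P_\ell$ depends only on coins, expert actions, the lower pools and the *features* already in $\mathcal P_\ell$. By induction, the rounds and actions stored in $\mathcal P_\ell$ are $\mathcal H_\ell$-measurable. So are the event of reaching level $\ell$ and the distribution $\pi^\ell$ with which round $t$ enters it. Table $\ell$ is independent of $\mathcal H_\ell$, so Lemmas 3 and 4 apply conditionally on $\mathcal H_\ell$.

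*Harmlessness.* The draw in line 3 replaces $\pi$ either by a point mass or by $\pi$ conditioned on the known actions. The average of these outcomes is $\pi$. By Lemma 3 and backward induction,
$$\mathrm{Law}(a_t\mid\mathcal H_\ell)\succeq\pi^\ell\quad\text{whenever level }\ell\ge1\text{ is reached.}\tag{7}$$
The decision $Z_t$ is $\mathcal H_0$-measurable. If $Z_t=1$, the conditional law of $a_t$ is $p_\alpha$. If $Z_t=0$, it dominates $p_\alpha$ by (7) and Lemma 4.

*Queries.* The expert chooses each action with probability at least $e^{-A}/K$, so each query enlarges $\mathcal P_0$ with at least this probability. Lemma 2 gives $\mathbb EQ\le2Ke^AL_0D$.

*Regret.* Write $\Delta_a=f_{a^*}-f_a$ and define nested events for round $t$.

- $E_1$ is the event that $Z_t=0$ and $\pi^1(a^*)\ge1/(4K)$.
- For $1\le\ell\le J$, $E_{\ell+1}$ is the part of $E_\ell$ on which $\mathcal P_\ell$ knows $a^*$, the round passes level $\ell$, and that level's sweep is accurate.
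- $E_{J+2}=\emptyset$.

By (2), $\mathbb P(E_1^c)\le\mathbb P(Z_t=1)+\delta$. On $E_\ell$, multiplying the estimates (2) and using $J\le m$ gives
$$\pi^\ell(a)\le4eK\,\pi^1(a)\,\pi^\ell(a^*)\,e^{-(2^\ell-2)\Delta_a}.\tag{8}$$
Summing over $a$ shows that $\pi^\ell(a^*)\ge1/(11K)$.

Let $\varepsilon_\ell=2m2^{-\ell}$. For $\ell\ge2$, (8) gives $\pi^\ell\{a:\Delta_a>\varepsilon_\ell\}\le11Ke^{-m}\le6\delta$. For $\ell=1$ this set is empty. By (7), $\mathbb P(E_\ell,\ \Delta_{a_t}>\varepsilon_\ell)\le6\delta$. Therefore
$$\mathbb E\Delta_{a_t}\le\mathbb P(E_1^c)+\sum_{\ell=1}^{J+1}\big(\varepsilon_\ell\,\mathbb P(E_\ell\setminus E_{\ell+1})+6\delta\big).\tag{9}$$

If $E_\ell$ holds and $\mathcal P_\ell$ does not know $a^*$, then $a^*$ enters $\mathcal P_\ell$ with probability at least $1/(11K)$. Hence, for $\ell\le J$,
$$\mathbb P(E_\ell\setminus E_{\ell+1})\le11K\,\mathbb P(a^*\text{ enters }\mathcal P_\ell)+\mathbb P(\mathcal P_\ell\text{ grows})+\delta.\tag{10}$$
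By Lemma 2, the sum of (10) over $t$ is $O(KDL_\ell)=O(KDm^44^\ell)$. The left side also sums to at most $T$. Summing (9) over $t$ gives
$$\mathrm{Reg}(T)\le\mathbb EQ+O(m)+O\Big(\sum_{\ell=1}^Jm2^{-\ell}\min\{T,KDm^44^\ell\}\Big)=\mathbb EQ+O\big(m^3\sqrt{KDT}\big).\qquad∎$$

**Proof of Theorem 2.** In family (3), put $u=\vartheta^\top x_t$. The expert plays action 1 with probability $p(u)=e^{\alpha u}/(e^{\alpha u}+K-1)$. Weak harmlessness says that $u\,F_t(\vartheta)\ge0$, where
$$F_t(\vartheta)=\mathbb P_\vartheta(a_t=1)-p(u)=\mathbb P_\vartheta(Z_t=0,\,a_t=1)-\mathbb P_\vartheta(Z_t=0)\,p(u).\tag{11}$$
There are finitely many observable histories, so $F_t$ is smooth. Consequently,
$$F_t(\vartheta)=0\quad\text{if }x_t\ne0,\ \vartheta^\top x_t=0\text{ and }\|\vartheta\|<1/4.\tag{12}$$
In both constructions, unused rounds have context 0.

*(a)* Present each basis vector $e_1,\dots,e_{d-1}$ for $n=\lfloor T/(d-1)\rfloor$ rounds. There are $d$ distinct features. Let
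$$g^2=\frac K{8n(4+\alpha^2)},\qquad\vartheta=g\,(1,\dots,1).$$
Since $n\ge Kd$, we have $\|\vartheta\|<1/4$ and $\alpha g\le1$. Let $\vartheta^i$ be $\vartheta$ with coordinate $i$ set to zero.

By (12), under $\vartheta^i$ action 1 has probability exactly $1/K$ in each round with context $e_i$. Only these rounds distinguish $\vartheta^i$ from $\vartheta$. In the chain rule for $\mathrm{KL}(\mathbb P_{\vartheta^i}\|\mathbb P_\vartheta)$, a reward of action 1 contributes $-\frac12\log(1-4g^2)\le4g^2$. An expert draw contributes
$$\log\Big(1+\frac{e^{\alpha g}-1}K\Big)-\frac{\alpha g}K\le\frac{\alpha^2g^2}K.$$
The total is at most $ng^2(4+\alpha^2)/K=1/8$.

By Pinsker's inequality, $\mathbb P_\vartheta(a_t=1)\le1/K+1/4\le3/4$ in these rounds. This holds for every $i$, so the regret under $\vartheta$ is at least $(d-1)ng/4$, which has the claimed order.

*(b)* For each $i\le d-1$, present $\lambda^{1-n}e_i,\lambda^{2-n}e_i,\dots,e_i$ in this order. There are $(d-1)n+1$ distinct features. Fix a round with $x_t=ce_i$, and differentiate (11) at $\vartheta=0$ in direction $e_i$. The derivative is nonnegative, so
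$$\mathbb P_0(Z_t=0)\,\alpha c\,\frac{K-1}{K^2}\le\mathbb E_0\Big[\mathbf 1\{Z_t=0\}\Big(\mathbf 1\{a_t=1\}-\frac1K\Big)W\Big]\le\mathbb E_0|W|,$$
where $W$ is the derivative of the log-likelihood of the earlier rounds.

A round with context $c'e_i$ contributes at most $(\alpha+2)c'$ to $|W|$, and other rounds contribute nothing. Thus $|W|\le(\alpha+2)c/(\lambda-1)\le\alpha c/(4K)$. It follows that $\mathbb P_0(Z_t=0)\le1/2$. ∎

**Proof of Theorem 3.** Let $x_t^\perp$ be a unit vector orthogonal to $x_t$. For $y\in\{0,1\}^{t-1}$, put $S_y=\sum_{s<t}y_sx_s$. For almost every sequence and every $t$, the numbers $\langle x_t^\perp,S_y\rangle$ are distinct. Fix such a sequence.

Suppose inductively that all rounds before $t$ are queried, so no reward has been seen. Let $y_s=\mathbf 1\{a_s=1\}$. Given $y$, the expert's choices among actions $2,\dots,K$ are uniform. Hence
$$b(y)=\mathbb P(Z_t=0\mid y),\qquad b_1(y)=\mathbb P(Z_t=0,\,a_t=1\mid y)$$
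do not depend on $\vartheta$. Also $\mathbb P_\vartheta(y)\propto c_y\exp(\alpha\vartheta^\top S_y)$ for constants $c_y>0$. Applying (12) at $\vartheta=zx_t^\perp$ gives
$$\sum_yc_y\big(b_1(y)-b(y)/K\big)\exp\big(\alpha z\langle x_t^\perp,S_y\rangle\big)=0\qquad(|z|<1/4).$$
Exponentials with distinct rates are linearly independent, so $b_1=b/K$. Then $F_t(\vartheta)=\mathbb P_\vartheta(Z_t=0)(1/K-p(u))$. This is negative for $u>0$ unless $b\equiv0$. Thus round $t$ is queried too.

For the last claim, a union bound shows that with probability at least $1-1/T$, the angle between any two contexts is at least $T^{-3}$ from every multiple of $\pi$. Any two of the points $0,x_1,\dots,x_T$ are then at distance $\Omega(T^{-3})$, and any three span area $\Omega(T^{-9})$. Lemma 1 applies with $\eta=\Omega(T^{-9})$. ∎

**Proof of Theorem 4.** Consider one context. A step of Algorithm 2 from action $a$ resamples with probability
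$$q_a=(1-f_a/h)^{h^2}\ge e^{-h-1}.$$
Each walk is thus a Markov chain started from $p=p_\alpha$, with transition matrix $M(a,b)=(1-q_a)\mathbf 1\{a=b\}+q_a/K$.

*The walk dominates the expert.* Let $B$ be the complement of an upper set. The number $q_a$ is strictly decreasing in $f_a$, and $p_aq_a$ is nonincreasing in $f_a$ because $h\ge\alpha$. So the vectors $pq=(p_aq_a)_a$ and $\mathbf 1_B$ both have the form $(\psi(q_a))_a$ for some nondecreasing $\psi:\mathbb R\to\mathbb R$.

The matrix $M$ is self-adjoint for the inner product $\langle v,v'\rangle=\sum_av_av'_a/q_a$. Take an orthonormal eigenbasis, with eigenvalues $1-\lambda_v\in[-1,1]$. Choose signs so that $\bar v=\frac1K\sum_av_a\ge0$ for each basis vector $v$. Then
$$(pM^j)(B)=\langle pq,M^j\mathbf 1_B\rangle=\sum_v(1-\lambda_v)^j\langle pq,v\rangle\langle\mathbf 1_B,v\rangle.\tag{13}$$
The eigenvalue equation reads $(q_a-\lambda_v)v_a=q_a\bar v\ge0$. If $\lambda_v\ne0$, then $v$ is orthogonal to the constants, and
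$$\langle\psi(q),v\rangle=\sum_a\big(\psi(q_a)-\psi(\lambda_v)\big)v_a/q_a\ge0.$$
Every nonconstant term of (13) therefore has a nonnegative coefficient and is largest at $j=0$. This proves $pM^j\succeq p$ for all $j$.

*Harmlessness.* Each action played during the walks has law $pM^j$ for a deterministic $j$, and $\mathbb E\pi^1$ has the same form. The later rounds are harmless by (7), with the walks' rewards taken from table 0.

*Regret.* Put $q_*=q_{a^*}=\min_aq_a$. Given the starting action, let $y_j$ be the probability of being at $a^*$ after $j$ steps. Then $y_{j+1}\ge(1-q_*)y_j+q_*/K$. So each walk ends at $a^*$ with probability at least $(1-e^{-1})/K\ge1/(2K)$.

The walks are independent given their start. By the scalar Chernoff bound, $\pi^1(a^*)\ge1/(4K)$ except with probability $e^{-m}\le\delta$. Inequalities (9) and (10) now apply unchanged.

Here $a^*$ is a fixed action, so by Lemma 2 it enters $\mathcal P_\ell$ at most $L_\ell$ times. Also $D\le K$. Thus (10) sums to $O(KL_\ell)$, and a context that occurs $T_x$ times incurs regret $O(m^3\sqrt{KT_x})$ after the walks. The walks last $O((A+1)^2e^AmK)$ rounds. Summing over contexts with Cauchy–Schwarz completes the proof. ∎

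**Proof of Proposition 1.** The first round must be queried. Otherwise its autonomous action would be independent of the instance, and so worse than the expert's for one ordering of the two means.

Take Bernoulli means $(1-1/\alpha,\,0)$. Harmlessness gives $\mathbb P(a_t=2)\le e^{1-\alpha}$ for all $t$, and $\mathbb P(a_1=1)\ge1/2$. Let $n=\min\{T,\lceil e^{\alpha-1}/4\rceil\}$. Given $a_1=1$, a union bound shows that the learner plays only action 1 through round $n$ with probability at least $1/2$.

This conditional probability is the same for means $(1-1/\alpha,\,1)$, where $\mathbb P(a_1=1)=1/(1+e)$. The regret there is at least $n/(2(1+e)\alpha)$. ∎

## 8 Detailed Algorithms

**Algorithm 2: One-query Relay (Type-I feedback).** Run a separate copy on the occurrences of each context. Use the standard basis of $\mathbb R^K$ as features, and set $h=\max\{2,\lceil A\rceil\}$.

1. Query once, obtaining the action $\tilde a$.
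2. Run $\lceil16Km\rceil$ walks in succession. Each starts at $\tilde a$ and takes $\lceil e^{h+1}\rceil$ steps. In a step from $a$, play $a$ for $h^2$ rounds and observe $r_1,\dots,r_{h^2}$. With probability $\prod_i(1-r_i/h)$, resample the action uniformly from all $K$ actions. Otherwise stay at $a$.
3. Let $\pi^1$ be the empirical distribution of the walks' endpoints.
4. In every later round, run lines 3 and 4 of Algorithm 1 starting from $\pi=\pi^1$.
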